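# Learning the Whole History of a Graphon Attachment Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a graphon attachment network, the node arriving at time $t$ links to earlier nodes according to a graphon $h_t$. Each graphon is sampled in a single row, at latent positions that are never observed. Existing theory assumes that $h_t$ is constant over long stretches and estimates when it changes. We show that one can learn what the graphons were, with no assumption on them. For an arbitrary sequence of measurable graphons, a tuning-free polynomial-time statistic recovers time averages of the attachment probabilities in spectral norm, including on pairs of old nodes for which these graphons generated no data. Its error matches a minimax lower bound up to one logarithmic factor. Consequently, a smoothly drifting graphon is learned at the rate of one-dimensional regression, and one network determines a measurable path of graphons up to a single relabeling of the latent space. We also give a nearly optimal test of a static graphon against all forms of time variation.

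## 1. Introduction

Many networks are built one node at a time, and the rule by which newcomers choose neighbors rarely stays fixed. Fan et al. (2025) proposed the Graphon Attachment Network Model (GAN-M) for such data. They asked whether changes in the attachment graphon correspond to changes in the law of the network, and conversely. For piecewise constant graphons, they studied the estimation of change-points from the counts of a prescribed subgraph.

A change-point does not tell us which nodes gained or lost from the change. Attachment rules may also drift, oscillate, or differ for every newcomer. The underlying problem is therefore to learn the graphons $h_1,\dots,h_T$ themselves, in a common coordinate system.

Time-varying graphons have been estimated from repeated snapshots of the same node pairs, under smoothness or block structure (Pensky, 2019; Lee et al., 2026). Unobserved blocks of a matrix have been estimated under low rank (Athey et al., 2021; Yan & Wainwright, 2024). Three features put GAN-M outside both lines of work: (i) each pair is observed once, so later graphons generate no data on old pairs; (ii) each $h_t$ contributes one row and need not resemble any other graphon in the sequence; and (iii) without regularity, the latent positions cannot in general be estimated.

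Our main result is that these obstacles cost only a logarithmic factor. We introduce **RESUM** (Resolvent Sum), which estimates the average of $m$ consecutive attachment probability matrices with normalized spectral error $O(\log T/\sqrt m)$, for *every* sequence of graphons. The statistic adapts to sparsity, and its rate is optimal up to the factor $\log T$. To our knowledge, no consistent estimator was previously known in this generality. Three consequences follow.

1. **Drift.** A graphon that is $\alpha$-smooth in time, and merely measurable in the latent variables, is learned at the rate $T^{-\alpha/(2\alpha+1)}$, up to logarithms.
2. **Identifiability.** Two measurable paths of graphons either agree up to a time-independent relabeling or generate asymptotically singular networks.
3. **Visible changes.** An operator standard deviation $\sigma$ of the sequence $(h_t)$ gives a quantitative answer to the question of Fan et al. (2025). Every sequence with $\sigma\ge C\sqrt{\log^3T/T}$ can be told apart from all static graphons. Some sequences with $\sigma\asymp T^{-1/2}$ generate exactly an Erdős–Rényi graph.

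Section 2 describes the model and two key lemmas. Section 3 presents RESUM and its guarantees, and Section 4 concludes. Further literature and all proofs are in the appendix.

**Notations:** Let $[n]=\{1,\dots,n\}$, and let $e_i$ be the $i$-th coordinate vector. We write $\|\cdot\|$ for the Euclidean, $L^2$ or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. Graphons act on $L^2[0,1]$ as integral operators, and $\delta_\square$ is the cut distance (Lovász, 2012). Throughout, $T\ge10$ and $L=\log T$. The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants.

## 2. Problem Setup

**Definition 2.1** (GAN-M; Fan et al., 2025)**.** Let $h_1,\dots,h_T:[0,1]^2\to[0,1]$ be symmetric measurable functions, possibly depending on $T$. Draw $U_1,\dots,U_T$ independently from $U(0,1)$. Given these, the entries $A_{it}=A_{ti}$, $i<t$, are independent Bernoulli variables with means $h_t(U_i,U_t)$. The graph on the first $n$ nodes is $G_n$.

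We observe $G_T$ and the arrival order. The initial graph is a single node, since the nodes of a larger seed can be discarded. Let $\rho\in(0,1]$ be any number such that
$$\int_0^1h_t(x,y)\,dy\le\rho\qquad\text{for all }t,x. \tag{1}$$
This is no restriction, as $\rho=1$ is always valid.

Fix $n\le T$. The edges brought by node $t\le n$ form a vector $a_t\in\{0,1\}^n$, with $a_t(i)=A_{it}$ for $i<t$ and $a_t(i)=0$ otherwise. Our targets are the $n\times n$ matrices
$$P_t(i,j)=h_t(U_i,U_j)\,\mathbf 1\{i\ne j,\ i\le t,\ j\le t\}.$$
Thus $P_t$ describes how the rule in force at time $t$ would connect all nodes then present.

*Remark 2.2* (Invisible changes). Let $\zeta_t(x)=\pm1$ encode the $t$-th binary digit of $x$. Set $h_t(x,y)=(1+\zeta_t(x)\zeta_t(y))/2$ for even $t$ and $h_t\equiv1/2$ for odd $t$. Then $\delta_\square(h_t,h_{t-1})=1/8$ at every step. Yet the signs $\zeta_t(U_i)$ are all independent, so $G_T$ is exactly an Erdős–Rényi graph with density $1/2$. An individual $P_t$ therefore cannot be learned, and averaging over time is necessary.

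### 2.1. Reading the Network Backwards

The edges formed after time $t$ carry no information on the arrival order of the first $t$ nodes. To use this, let $\pi$ be an independent uniform permutation of $[n]$ and give node $i$ the label $\pi(i)$. Permute the coordinates of $a_t$ and $P_t$ accordingly, keeping the time index. Let $\mathcal F_t$ be generated by all $V_y=U_{\pi^{-1}(y)}$ and by $(\pi(r),a_r)_{t<r\le n}$. These $\sigma$-fields grow as $t$ decreases. Write $\mathbb E_t=\mathbb E(\cdot\mid\mathcal F_t)$.

**Lemma 2.3.** *After relabeling, $P_t$ is $\mathcal F_t$-measurable, $\pi(t)$ is conditionally uniform on a set of $t$ labels, and*
$$\mathbb E_t[t\,e_{\pi(t)}a_t^\top]=P_t,\qquad P_t^2\preceq t\,\mathbb E_t[a_ta_t^\top].$$

The relabeling serves only the analysis. Next, for $\nu>0$ define
$$\Sigma_t=\sum_{t<r\le n}a_ra_r^\top,\qquad R_t(\nu)=\nu(\Sigma_t+\nu I)^{-1}.$$
The vector $R_t(\nu)a_t$ is the residual from a ridge regression of $a_t$ on the later rows. Any one residual may be large. The next lemma says that residuals cannot accumulate in a common direction.

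**Lemma 2.4.** *For any vectors $a_1,\dots,a_n$ and any $\nu\ge\mu>0$,*
$$\sum_{t:\ \|a_t\|^2\le\mu}R_t(\nu)a_ta_t^\top R_t(\nu)\preceq2\nu I.$$

This is an operator form of the potential argument from online regression (Azoury & Warmuth, 2001). In our analysis it replaces all assumptions on rank and smoothness.

### 2.2. Why Not Reweighting?

Lemma 2.3 suggests the inverse-probability estimator $t\,e_ta_t^\top$ of $P_t$ (Horvitz & Thompson, 1952). Summed over a window $(s,n]$, it is zero on $[s]\times[s]$, the block we most want to learn. The row of node $t$ has to be transferred to the old nodes that resemble $t$. Resemblance can be measured through later arrivals, but these follow different graphons. Our statistic makes the transfer valid regardless.

## 3. Learning the History via RESUM

### 3.1. RESUM

The derivative of $R_t(\nu)$ is $R_t'(\nu)=\Sigma_t(\Sigma_t+\nu I)^{-2}$, and $R_t(\infty)=I$. Hence, for every $\mu>0$,
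$$P_t=R_t(\mu)P_tR_t(\mu)+\int_\mu^\infty\big[R_t'(\nu)P_tR_t(\nu)+R_t(\nu)P_tR_t'(\nu)\big]d\nu. \tag{2}$$
We drop the first term and insert the inverse-probability estimator in the integral. With $\hat\mu=\max\{1,\max_{t\le n}\|a_t\|^2\}$, define
$$Y_t=t\int_{\hat\mu}^\infty R_t'(\nu)\,e_ta_t^\top R_t(\nu)\,d\nu,\qquad \hat P_t=Y_t+Y_t^\top. \tag{3}$$
The RESUM statistic with weights $w_t$ is $\sum_{t=s+1}^nw_t\hat P_t$. Three properties explain its form.

1. **Transfer to Old Nodes**: The vector $\Sigma_te_t$ counts the later neighbors that each node shares with $t$. So $R_t'(\nu)e_t$ spreads the row of $t$ over similar nodes.
2. **Small Total Bias**: The dropped terms in (2) have a small sum, by Lemmas 2.3 and 2.4.
3. **Balanced Variance**: Small $\nu$ makes the transfer noisy, but it also makes the residuals $R_t(\nu)a_t$ collectively small. Every dyadic scale of $\nu$ then obeys the same variance bound.

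### 3.2. Algorithms

**Algorithm 1** (Reconstruction). For each $t\in(s,n]$, diagonalize $\Sigma_t=\sum_j\lambda_jv_jv_j^\top$ and set
$$Y_t=t\sum_{j,k}\Big(\int_{\hat\mu}^\infty\frac{\lambda_j\,\nu\,d\nu}{(\lambda_j+\nu)^2(\lambda_k+\nu)}\Big)(v_j^\top e_t)(v_k^\top a_t)\,v_jv_k^\top .$$
Return $\sum_tw_t(Y_t+Y_t^\top)$. The integrals are elementary, so the cost is $O((n-s)n^3)$.

**Algorithm 2** (Test of a static graphon). The input is $G_T$ and a number $\rho$ satisfying (1). For all consecutive time blocks $B_1,B_2,B_3$ of a common length $m\ge8L/\rho$:

1. Renumber their nodes $1,\dots,3m$, and compute $\hat\Theta=m^{-1}\sum_{t\in B_3}\hat P_t$ from the induced subgraph.
2. Reject if $\|(A-\hat\Theta)_{B_1\times B_2}\|>C_1L\sqrt{\rho m}$.

The test compares the actual edges between $B_1$ and $B_2$ with those that the later rules would have produced.

### 3.3. Theoretical Results

**Theorem 3.1.** *Consider any GAN-M. Let $0\le s<n\le T$ and $m=n-s$, and let $w_t\in[-1,1]$ be deterministic. With probability at least $1-T^{-6}$,*
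$$\Big\|\sum_{t=s+1}^nw_t(\hat P_t-P_t)\Big\|\le C_0\,nL\sqrt{\rho m+L}. \tag{4}$$

**Theorem 3.2.** *If $s\ge2$ and $\rho m\ge1$, there is a GAN-M satisfying (1) for which every estimator $\hat M$ based on $G_T$ has*
$$\mathbb E\Big\|\hat M-\sum_{t=s+1}^nP_t\Big\|\ge c\,s\sqrt{\rho m}.$$

We highlight three aspects of these results.

1. **Optimality**: For $s\asymp n$ and $\rho m\ge L$, the bounds differ by one factor $L$. The lower bound uses a known two-block model that is constant over the window. Arbitrary unknown graphons, changing at every step, are thus almost no harder than this case.
2. **What Is Learned**: Suppose $\rho m\ge L$, and divide (4) by $mn$. The average graphon of the window is recovered on all older nodes with normalized spectral error $O(L\sqrt{\rho/m})$. The same bound holds in the cut norm normalized by $n^2$. A union bound covers all windows at once.
3. **Contrasts**: The estimates for different periods are indexed by the same nodes, so their difference shows which groups a change affected. Signed weights also permit interleaved comparisons, such as two rules assigned alternately to newcomers.

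Smoothness in time allows us to pass from averages to individual graphons. Let $\mathcal H_\alpha$ be the class of measurable $g:[0,1]^3\to[0,1]$, symmetric in the last two arguments, such that each $u\mapsto g(u,x,y)$ has a derivative of order $\ell=\lceil\alpha\rceil-1$ that is $(\alpha-\ell)$-Hölder with constant $1$.

**Corollary 3.3.** *Fix $\alpha>0$. Let $h_t=\rho\,g(t/T,\cdot,\cdot)$ with $g\in\mathcal H_\alpha$, where $\rho T/L^2\to\infty$. For large $T$, there are RESUM estimators $\check P_s$ such that, with probability at least $1-T^{-5}$,*
$$\max_{T/4\le s\le3T/4}\frac{\|\check P_s-P_s\|}{\rho T}\le C_\alpha\Big(\frac{L^2}{\rho T}\Big)^{\alpha/(2\alpha+1)}.$$
*At each such $s$, the minimax expected loss over $\mathcal H_\alpha$ is at least $c_\alpha(\rho T)^{-\alpha/(2\alpha+1)}$.*

We now turn to identifiability. A *path* is any measurable $g:[0,1]^3\to[0,1]$ that is symmetric in its last two arguments. It generates the GAN-M with
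$$h_t=\rho_T\,T\int_{(t-1)/T}^{t/T}g(u,\cdot,\cdot)\,du .$$
Call paths $g,\tilde g$ *equivalent* if there are measure-preserving maps $\varphi,\psi$ of $[0,1]$ such that
$$g(u,\varphi(x),\varphi(y))=\tilde g(u,\psi(x),\psi(y))\quad\text{for almost every }(u,x,y).$$

**Theorem 3.4.** *Let $\rho_T\le1$ and $\rho_TT/L^2\to\infty$. Equivalent paths give the same law of $G_T$ for every $T$. For inequivalent paths, the total variation distance between the two laws tends to $1$.*

The maps $\varphi,\psi$ do not depend on time. Although each graphon alone is defined only up to relabeling, the network aligns all of them.

Finally, for an arbitrary sequence put $\bar h=T^{-1}\sum_th_t$ and
$$\sigma^2=\Big\|\frac1T\sum_{t=1}^T(h_t-\bar h)^2\Big\|=\sup_{\|f\|=1}\frac1T\sum_{t=1}^T\|(h_t-\bar h)f\|^2 .$$

**Theorem 3.5.** *For suitable $C_1,C_2$, the following hold under (1).*

*(i) If all $h_t$ are equal, Algorithm 2 rejects with probability at most $T^{-3}$. If $\sigma^2>C_2\rho L^3/T$, it rejects with probability at least $1-T^{-3}$.*

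*(ii) If $\rho T\ge1$, some sequence with $\sigma^2\ge\rho/(100T)$ generates a law within total variation distance $1/5$ of an Erdős–Rényi graph.*

*(iii) Every GAN-M can be coupled with a graph $\tilde A$ drawn from the static graphon $\bar h$ so that $\mathbb E\|A-\tilde A\|\le2T(\sigma^2+2/T)^{1/4}$.*

*Remark 3.6* (Piecewise constant graphons). If $h$ and $\tilde h$ are each used for $\Delta$ steps, then
$$T\sigma^2\ge\tfrac12\Delta\|h-\tilde h\|^2\ge\tfrac12\Delta\,\delta_\square(h,\tilde h)^2 .$$
A jump of constant size is therefore detected once $\Delta$ exceeds a multiple of $\log^3T$. Condition (6) of Fan et al. (2025) requires $\Delta$ of order at least $T^{3/5}$, together with a subgraph whose density changes. Our test also detects a switch from $xy$ to $(1-x)(1-y)$, which preserves every subgraph density. With Remark 2.2, this shows that a positive cut distance is neither necessary nor sufficient for a visible change. When $\Delta\asymp T$ and a suitable subgraph is known, their condition admits smaller jumps than ours.

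## 4. Summary

One growing network reveals its own attachment history. RESUM reconstructs time averages of arbitrary graphons at a nearly minimax rate. This gives rates for drifting graphons, an exact identifiability criterion for paths, and a nearly optimal test of time variation.

We have not determined whether the logarithmic factors are necessary, and we have not studied the method numerically. Symmetry is essential. If $h_t\equiv0$ for $t\le s$, and afterwards $h_t$ depends only on the newcomer's position, then the network is independent of $U_1,\dots,U_s$. Directed models will therefore need further assumptions.

## A. Appendix

### A.1. Broader literature

For networks observed repeatedly, Wang et al. (2021) and Enikeeva & Klopp (2021) give minimax results on change-points, and Dufour & Olhede (2026) estimate the laws of edge processes.

Filling in a symmetric matrix from sampled rows is the idea of the Nyström method (Williams & Seeger, 2001). There, all rows come from one matrix. Missing blocks also arise in panels with staggered adoption; see Bordino et al. (2026) for a multilayer version. Chen (2023) uses online regression to justify synthetic control for arbitrary outcomes, and is closest to us in spirit. That work bounds regret against the best weighted combination of control units, whereas (4) bounds the estimation error of a whole matrix.

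Matrix martingales along a random elimination order were used by Kyng & Sachdeva (2016) for Laplacian solvers. Our local polynomial weights and lower bound arguments follow standard patterns (Tsybakov, 2009).

### A.2. Proofs

We use the following known results.

- **Chernoff bounds.** If $X$ is a sum of independent $[0,1]$-valued variables, then $\mathbb P(X\ge k)\le2^{-k}$ for $k\ge6\,\mathbb EX$, and $\mathbb P(X\le\mathbb EX/2)\le\exp(-\mathbb EX/8)$.
- **Matrix Freedman inequality** (Tropp, 2011, Corollary 1.3). Let $X_k$ be $N\times N$ martingale differences with $\|X_k\|\le B$. Consider the event that $\|\sum X_k\|\ge u$ while both $\sum\mathbb E[X_kX_k^\top\mid\text{past}]$ and $\sum\mathbb E[X_k^\top X_k\mid\text{past}]$ have norm at most $v$. Its probability is at most $2N\exp(-u^2/(2v+2Bu/3))$.
- **Lieb's inequality** (Tropp, 2011, Corollary 1.5). For symmetric matrices $H$ (fixed) and $X$ (random), $\mathbb E\operatorname{tr}\exp(H+X)\le\operatorname{tr}\exp(H+\log\mathbb E\exp X)$.
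- **Uniqueness of graphons** (Borgs et al., 2010; Lovász, 2012). If graphons $W,\tilde W$ have the same homomorphism density for every simple graph, then $W(\varphi(x),\varphi(y))=\tilde W(\psi(x),\psi(y))$ almost everywhere, for some measure-preserving maps $\varphi,\psi$ of $[0,1]$.

*Proof of Lemma 2.3.* The vector $V$ is independent of $\pi$. Given $(V,\pi)$, the relabeled rows are independent. The law of $a_r$ depends on $\pi$ only through $\pi(r)$ and the set $\pi([r-1])$, hence only through $\pi(r),\dots,\pi(n)$. Given $\mathcal F_t$, the restriction of $\pi$ to $[t]$ is therefore a uniform bijection onto the known set $S=\pi([t])$.

The matrix $P_t$ is a function of $V$ and $S$. Given in addition that $\pi(t)=y$, the mean of $a_t$ is $P_te_y$. Since $P_t$ is symmetric and supported on $S\times S$,
$$\mathbb E_t[t\,e_{\pi(t)}a_t^\top]=\sum_{y\in S}e_ye_y^\top P_t=P_t,\qquad t\,\mathbb E_t[a_ta_t^\top]\succeq\sum_{y\in S}P_te_ye_y^\top P_t=P_t^2.\qquad\square$$

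*Proof of Lemma 2.4.* Let $Q_t=(\Sigma_t+\nu I)^{-1}$. Since $\Sigma_{t-1}=\Sigma_t+a_ta_t^\top$, the Sherman–Morrison formula gives
$$Q_ta_ta_t^\top Q_t=(1+a_t^\top Q_ta_t)(Q_t-Q_{t-1}).$$
If $\|a_t\|^2\le\mu\le\nu$, the scalar factor is at most $2$. All differences $Q_t-Q_{t-1}$ are positive semidefinite, and their sum is at most $Q_n=I/\nu$. Multiply by $\nu^2$. $\square$

*Proof of Theorem 3.1.* Relabeling conjugates every matrix by the same permutation and preserves the norm in (4). We work with the relabeled objects, so $e_t$ becomes $e_{\pi(t)}$ in (3). All sums run over $t\in(s,n]$, with time reversed, and $f$ denotes a deterministic unit vector. Put
$$D=6\rho n+24L,\qquad d=6\rho m+24L,\qquad\text{so that } mD\le nd.$$

**Step 1: degrees.** In the original numbering, given $U_t$ alone, $\|a_t\|^2$ is binomial with mean at most $\rho n$. Given $U_i$ alone, $\Sigma_s(i,i)$ is a sum of independent Bernoulli variables with total mean at most $\rho m$. By Chernoff's bound, these exceed $D$ and $d$, respectively, with probability at most $T^{-16}$. A union bound and Markov's inequality show that
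$$\mathcal A=\Big\{\hat\mu\le D,\ \ \max_i\Sigma_s(i,i)\le d,\ \ \sum_t\mathbb P(\|a_t\|^2>D\mid\mathcal F_t)\le T^{-1}\Big\}$$
has probability at least $1-T^{-13}$.

**Step 2: decomposition.** Fix an integer $1\le\mu\le\min(D,T)$, and define $Y_t$ by (3) with $\mu$ in place of $\hat\mu$. Let
$$\xi_t=\mathbf 1\{\|a_t\|^2\le\mu\},\qquad\chi_t=\mathbf 1\{\max_i\Sigma_t(i,i)\le d\},\qquad Z_t=\chi_t\xi_tY_t .$$
Both $R_t$ and $\chi_t$ are $\mathcal F_t$-measurable, and $Z_t$ is $\mathcal F_{t-1}$-measurable. Write $\operatorname{sym}X=X+X^\top$. Lemma 2.3 and (2) give
$$\operatorname{sym}\mathbb E_tY_t=P_t-R_t(\mu)P_tR_t(\mu).$$
On $\mathcal A_\mu=\mathcal A\cap\{\hat\mu=\mu\}$, all $\chi_t$ and $\xi_t$ equal $1$. On that event,
$$\hat P_t-P_t=\operatorname{sym}(Z_t-\mathbb E_tZ_t)-\operatorname{sym}\mathbb E_t[(1-\xi_t)Y_t]-R_t(\mu)P_tR_t(\mu). \tag{5}$$
Each use of Lemma A.1 or of Freedman's inequality below discards an event of probability at most $T^{-8}$.

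**Step 3: the martingale.** By Lemma A.2(a),
$$\|Z_tf\|^2\le n^2d\int_\mu^\infty\nu^{-2}\,\xi_t\,(a_t^\top R_t(\nu)f)^2\,d\nu .$$
Since $\xi_t(a_t^\top R_t(\nu)f)^2\le\mu$, we have $\|Z_t\|^2\le n^2d$. Summing over $t$ and applying Lemma 2.4,
$$\sum_t\|Z_tf\|^2\le n^2d\int_\mu^\infty\frac{\min(2\nu,m\mu)}{\nu^2}\,d\nu\le n^2d\,(2\log m+1)\le3n^2dL .$$
This holds for every realization and every $f$. Lemma A.1, applied to $Z_t^\top Z_t$, gives
$$\sum_t\mathbb E_t[Z_t^\top Z_t]\preceq24n^2dL\,I. \tag{6}$$

For the other variance, put $\gamma_t=t\int_\mu^\infty|e_{\pi(t)}^\top R_t'(\nu)f|\,d\nu$. For any $\mathcal F_t$-measurable vector $x$, Lemma 2.3 gives $\mathbb E_t(e_{\pi(t)}^\top x)^2\le\|x\|^2/t$. Using $\|R_t\|\le1$, Minkowski's integral inequality and Lemma A.2(b), we obtain
$$\|Y_t^\top f\|\le\|a_t\|\gamma_t,\qquad\mathbb E_t\gamma_t^2\le4nL. \tag{7}$$
Hence
$$\sum_t\mathbb E_t[Z_tZ_t^\top]\preceq4mn\mu L\,I\preceq4n^2dL\,I. \tag{8}$$
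Centering and multiplying by $w_t$ preserve (6) and (8). Freedman's inequality with $B=2n\sqrt d$ and $v=24n^2dL$ yields
$$\Big\|\sum_tw_t(Z_t-\mathbb E_tZ_t)\Big\|\le30\,nL\sqrt d. \tag{9}$$

**Step 4: the truncation.** Let $q_t=\mathbb E_t[(1-\xi_t)\|a_t\|^2]$, so that
$$q_t\le D\,\mathbb E_t(1-\xi_t)+T\,\mathbb P(\|a_t\|^2>D\mid\mathcal F_t).$$
Apply Lemma A.1 to the scalars $1-\xi_t$, which vanish on $\mathcal A_\mu$. On that event, $\sum_tq_t\le18DL+1\le19DL$. By (7) and the Cauchy–Schwarz inequality, $\|\mathbb E_t[(1-\xi_t)Y_t]\|\le2\sqrt{nLq_t}$. Thus
$$\sum_t\|\mathbb E_t[(1-\xi_t)Y_t]\|\le2\sqrt{nL\cdot m\cdot19DL}\le9\,nL\sqrt d. \tag{10}$$

**Step 5: the bias.** Write $R_t=R_t(\mu)$ and $X_t=\xi_tR_ta_ta_t^\top R_t$. Then $0\preceq X_t\preceq\mu I$, and $\sum_tX_t\preceq2\mu I$ by Lemma 2.4. Lemma A.1 gives $\sum_t\mathbb E_tX_t\preceq22DL\,I$. By Lemma 2.3,
$$R_tP_t^2R_t\preceq n\,\mathbb E_t[R_ta_ta_t^\top R_t]\preceq n(\mathbb E_tX_t+q_tI).$$
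On $\mathcal A_\mu$, simultaneously for all unit $f$,
$$\Big\|\sum_tw_tR_tP_tR_tf\Big\|\le\Big(m\sum_t\|P_tR_tf\|^2\Big)^{1/2}\le\sqrt{41mnDL}\le7\,nL\sqrt d. \tag{11}$$

By (5) and (9)–(11), the left side of (4) is at most $85nL\sqrt d$ on $\mathcal A_\mu$, outside an event of probability $4T^{-8}$. There are at most $T$ values of $\mu$, and $4T^{-7}+T^{-13}\le T^{-6}$. $\square$

*Proof of Theorem 3.2.* In Lemma A.3, take $b_t=(32\rho m)^{-1/2}$ on $(s,n]$ and $b_t=0$ elsewhere. Split $[s]$ into nearly equal parts $S_1,S_2$. On $S_1\times S_2$, the target has entries $m\rho/2+\beta z_iz_j$ with $\beta=\sqrt{\rho m/128}$. The lemma gives the claim. $\square$

*Proof of Corollary 3.3.* Let $m=\lceil T(L^2/(\rho T))^{1/(2\alpha+1)}\rceil$. Then $m\to\infty$, $m=o(T)$, and eventually $\rho m\ge L$. Put
$$p(u)=(1,u,\dots,u^\ell)^\top,\qquad\Lambda=\frac1m\sum_{j=1}^mp(j/m)p(j/m)^\top,\qquad w_j=p(0)^\top\Lambda^{-1}p(j/m).$$
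The matrix $\Lambda$ converges to the invertible Hilbert matrix, so $|w_j|\le C_\alpha$. Also $m^{-1}\sum_jw_jp(j/m)=p(0)$.

Take $n=s+m$, and let $\check P_s$ equal $m^{-1}\sum_jw_j\hat P_{s+j}$ on $[s]\times[s]$ and zero elsewhere. By Taylor's theorem, every entry of $m^{-1}\sum_jw_jP_{s+j}-P_s$ in this block is at most $C_\alpha\rho(m/T)^\alpha$ in absolute value. Theorem 3.1 and a union bound over $s$ give
$$\|\check P_s-P_s\|\le C_\alpha T\big(\rho(m/T)^\alpha+L\sqrt{\rho/m}\big),$$
which is the upper bound.

For the lower bound, let $K:\mathbb R\to[0,1]$ be smooth and supported on $[-1,1]$, with $K(0)=1$. Set
$$\lambda=(\rho T)^{-1/(2\alpha+1)},\qquad b(u)=c_\alpha\lambda^\alpha K\big((u-s/T)/\lambda\big).$$
For small $c_\alpha$, the function $g=(1+b(u)\zeta_1(x)\zeta_1(y))/2$ lies in $\mathcal H_\alpha$, and $\rho\sum_tb(t/T)^2\le3c_\alpha^2\le1/32$. For large $T$, $b$ vanishes on $[0,1/8]$. Apply Lemma A.3 with $\beta=\rho c_\alpha\lambda^\alpha/2$, splitting the first $\lfloor T/8\rfloor$ nodes into nearly equal parts $S_1,S_2$. $\square$

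*Proof of Theorem 3.4.* For equivalent paths, use the positions $\varphi(U_i)$ in one model and $\psi(U_i)$ in the other. Each sequence is independent and uniform, and the edge probabilities agree almost surely. So the laws coincide.

Now suppose that the total variation distance is at most $1-\epsilon_0<1$ along a subsequence. We show that the paths are equivalent. Couple $(U,G_T)$ and $(\tilde U,\tilde G_T)$ so that $G_T=\tilde G_T$ with probability at least $\epsilon_0$.

For an interval $J$ with rational endpoints in $(0,1]$, let $g_J=\int_Jg(u,\cdot,\cdot)\,du$, and define $\tilde g_J$ likewise. Fix a product
$$\prod_{l=1}^Mg_{J_l}(x_{i_l},x_{j_l}),\qquad i_l\ne j_l, \tag{12}$$
in which repetitions are allowed. Let $u_0>0$ be the smallest endpoint of the $J_l$, and set $N=\lfloor u_0T\rfloor$. For $J=J_l$, let $X_J$ be the $N\times N$ matrix with zero diagonal and off-diagonal entries $g_J(U_i,U_j)-\tilde g_J(\tilde U_i,\tilde U_j)$.

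Apply Theorem 3.1 to the window $TJ$, with endpoints rounded down, and divide by $\rho_TT$. Rounding changes each off-diagonal entry of the target in $[N]\times[N]$ by at most $2/T$. Equal graphs give equal estimates. Hence, on an event of probability at least $\epsilon_0-o(1)$, we have $\|X_J\|=o(N)$ for all these $J$.

Fix $\epsilon>0$. Approximate each $g_J$ and $\tilde g_J$ within $\epsilon$ in $L^2$ by a step function with $k$ steps. By the law of large numbers for U-statistics, with probability tending to $1$, each $X_J$ is within Frobenius distance $3\epsilon N$ of a matrix of rank at most $2k$. The Eckart–Young theorem then gives, for large $T$ and with probability at least $\epsilon_0/2$,
$$\|X_J\|_F^2\le2k\|X_J\|^2+9\epsilon^2N^2\le10\epsilon^2N^2\quad\text{for all these }J.$$
On this event, the averages of (12) over tuples of distinct nodes in $[N]$ differ between the two models by at most $4M\epsilon$. Each average converges in probability to the corresponding integral. Since $\epsilon$ is arbitrary, the integrals agree.

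Let $F=(g_J)_J$ and $\tilde F=(\tilde g_J)_J$, with values in $[0,1]^{\mathbb N}$. Bounded variables are determined in law by their mixed moments. So the arrays $(F(U_i,U_j))_{i<j}$ and $(\tilde F(U_i,U_j))_{i<j}$ have the same law. Choose a Borel injection $\iota:[0,1]^{\mathbb N}\to[0,1]$. The graphons $\iota\circ F$ and $\iota\circ\tilde F$ have the same homomorphism densities.

The uniqueness theorem and the injectivity of $\iota$ give $\varphi,\psi$ such that, for almost every $(x,y)$,
$$g_J(\varphi(x),\varphi(y))=\tilde g_J(\psi(x),\psi(y))\quad\text{for all }J.$$
Integrals over these intervals determine a bounded function of $u$ almost everywhere, so the paths are equivalent. $\square$

*Proof of Theorem 3.5.* Steps 1–3 prove (i). Steps 4 and 5 prove (ii) and (iii).

**Step 1: size.** Fix a triple of blocks, and note that $d=6\rho m+24L\le9\rho m$. Let $h^*$ be the average graphon over $B_3$, and put $\Theta_{it}=h^*(U_i,U_t)$. In Steps 1 and 2, all matrices are restricted to $B_1\times B_2$.

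The $3m$ nodes form the beginning of a GAN-M with the same $T$ and $\rho$. By Theorem 3.1, with probability at least $1-T^{-6}$,
$$\|\hat\Theta-\Theta\|\le4C_0L\sqrt{\rho m}. \tag{13}$$

Suppose all $h_t$ are equal. Given $U$, the entries of $A-\Theta$ are independent, centered and bounded by $1$, with variances at most $\Theta_{it}$. By Chernoff's bound, all row and column sums of $\Theta$ are at most $d$, except with probability $T^{-15}$. Freedman's inequality, with one increment per entry, gives $\|A-\Theta\|\le CL\sqrt{\rho m}$ outside a further event of probability $T^{-7}$. Take $C_1=C+4C_0$ and sum over at most $T^2$ triples.

**Step 2: power of one triple.** Let $\Gamma_t=h_t-h^*$ and $\delta^2=C_3\rho L^2$, with $C_3$ large. Suppose some unit $f\in L^2$ satisfies
$$v:=\sum_{t\in B_2}\|\Gamma_tf\|^2\ge\delta^2. \tag{14}$$
For $t\in B_2$, put $y_t=(\Gamma_tf)(U_t)$. These variables are independent, with $\mathbb E\|y\|^2=v$ and $y_t^2\le\int\Gamma_t(U_t,x)^2dx\le2\rho$. So $\|y\|^2\ge v/2$, except with probability $\exp(-v/(16\rho))$.

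Condition on $(U_t)_{t\in B_2}$, writing $\mathbb E'$ for this conditional expectation. The rows $r_i$ of $A-\Theta$ are then independent and identically distributed, and $\mathbb E'[f(U_i)\,r_i^\top y]=\|y\|^2$. By the Cauchy–Schwarz inequality, $W_i=(r_i^\top y)^2/\|y\|^2$ satisfies
$$\mathbb E'W_i\ge\|y\|^2\ge v/2 .$$

Also $W_i\le\|r_i\|^2\le T$. Given $U_i$ alone, $\|r_i\|^2$ is a sum of independent $[0,1]$-valued variables with total mean at most $2\rho m$. Hence $\mathbb P(\|r_i\|^2>2d)\le T^{-32}$. By Markov's inequality, the same probability given $(U_t)_{t\in B_2}$ is at most $T^{-16}$, outside an event of probability $T^{-16}$. Since $v\ge1/T$,
$$\mathbb E'\min(W_i,2d)\ge v/2-T^{-15}\ge v/4 .$$
Chernoff's bound now gives $\|A-\Theta\|^2\ge\sum_iW_i\ge mv/8$, except with probability $\exp(-mv/(64d))\le\exp(-v/(576\rho))$. For large $C_3$, this and (13) force rejection with probability at least $1-T^{-3}$.

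**Step 3: existence of such a triple.** Suppose (14) fails for every triple and every unit $f$. We show that $T\sigma^2\le C\rho L^3$. Fix $f$, put $x_t=h_tf$, and let $\bar x_J$ be the average over an interval $J$. By (1) and Schur's test, $\|x_t\|\le\rho$.

Set $m_*=8L/\rho$ and $m_0=\lfloor T/3\rfloor$. If $m_0<m_*$, then $T\sigma^2\le T\rho^2\le C\rho L$ and we are done. Otherwise let $m_{k+1}=\lceil3m_k/4\rceil$. For each $k$ with $m_k\ge m_*$, define
$$J_k=(m_k,2m_k],\qquad J_k^*=(T-2m_k,T-m_k].$$
For these $k$ we have $m_{k+1}\le7m_k/8$, so there are $O(L)$ intervals. They cover all but $3m_*$ times. Each is the middle block of an admissible triple. As the mean minimizes a sum of squared distances, each such interval $J$ satisfies $\sum_{t\in J}\|x_t-\bar x_J\|^2\le\delta^2$.

Consequently, any two of the intervals obey $|J\cap J'|\,\|\bar x_J-\bar x_{J'}\|^2\le4\delta^2$. The overlaps $J_k\cap J_{k+1}$ and $J_k^*\cap J_{k+1}^*$ have size at least $m_k/2$, and $|J_0\cap J_0^*|\ge m_0/2$. Summing a geometric series gives $\|\bar x_J-\bar x_{J_0}\|\le C\delta/\sqrt{|J|}$ for each interval. Therefore
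$$\sum_{t=1}^T\|x_t-\bar x_{[T]}\|^2\le\sum_{t=1}^T\|x_t-\bar x_{J_0}\|^2\le CL\delta^2+12\rho^2m_*\le C\rho L^3 .$$
This proves (i).

**Step 4: the lower bound.** Let $b=(4\rho T)^{-1/2}$. Take $h_t=\frac\rho2(1+b\,\zeta_1(x)\zeta_1(y))$ for $t\le T/2$, and $h_t\equiv\rho/2$ afterwards. The test function $\zeta_1$ shows that $\sigma\ge\rho b/5$, as required.

Put $\theta=\rho b^2/(2-\rho)\le1/(4T)$, and let $\tau_i$ be independent uniform signs. The $\chi^2$-divergence from the Erdős–Rényi law with density $\rho/2$ satisfies
$$1+\chi^2=\mathbb E\prod_{i<j\le T/2}(1+\theta\tau_i\tau_j)\le\mathbb E\exp\Big(\frac\theta2\Big(\sum_{i\le T/2}\tau_i\Big)^2\Big)\le(1-\theta T)^{-1/2}\le\frac2{\sqrt3}.$$
The second inequality uses $\exp(a^2/2)=\mathbb E\exp(aZ)$ for a standard normal $Z$, together with $\cosh a\le\exp(a^2/2)$. The total variation distance is at most $\sqrt{\chi^2}/2<1/5$.

**Step 5: the coupling.** Generate $\tilde A$ from $\bar h$ with the same positions and conditionally independent edges. Let $M$ be the strictly upper triangular part of $A-\tilde A$. Redefine $\Gamma_t=h_t-\bar h$, and let $\mathcal V=\sum_t\Gamma_t^2$. Then
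$$\|M\|^4\le\operatorname{tr}\big[(MM^\top)^2\big]=\sum_{t,r}\ \sum_{i,j<\min(t,r)}M_{it}M_{jt}M_{jr}M_{ir}.$$
The terms with $i=j$ or $t=r$ contribute at most $2T^3$. Every other term has expectation $\operatorname{tr}(\Gamma_t^2\Gamma_r^2)\ge0$. These expectations sum to at most
$$T^2\operatorname{tr}(\mathcal V^2)\le T^2\|\mathcal V\|\operatorname{tr}\mathcal V\le T^4\sigma^2.$$
Part (iii) follows from $\|A-\tilde A\|\le2\|M\|$ and Jensen's inequality. $\square$

### A.3. Lemmas

**Lemma A.1.** *Let $X_1,\dots,X_m$ be adapted random matrices of dimension $N\le T$, with $0\preceq X_k\preceq BI$. Put $\bar X_k=\mathbb E[X_k\mid\mathrm{past}]$. With probability at least $1-T^{-8}$,*
$$\sum_k\bar X_k\preceq2\sum_kX_k+18BL\,I.$$

*Proof.* We use the supermartingale method of Tropp (2011). Assume $B=1$. Since $\exp(-u)\le1-u/2$ on $[0,1]$ and the logarithm is operator monotone,
$$\log\mathbb E[\exp(-X_k)\mid\text{past}]\preceq\log(I-\bar X_k/2)\preceq-\bar X_k/2 .$$
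By Lieb's inequality and monotonicity of the trace exponential, $\operatorname{tr}\exp\sum_{j\le k}(\bar X_j/2-X_j)$ is a supermartingale starting at $N$. By Markov's inequality, the largest eigenvalue of the final sum exceeds $9L$ with probability at most $NT^{-9}$. $\square$

**Lemma A.2.** *Let $0\preceq\Sigma\preceq T^2I$, $R(\nu)=\nu(\Sigma+\nu I)^{-1}$ and $\mu\ge1$. For vectors $x,a$ and a unit vector $f$:*

*(a)* $\displaystyle\Big\|\int_\mu^\infty R'(\nu)\,xa^\top R(\nu)f\,d\nu\Big\|^2\le(x^\top\Sigma x)\int_\mu^\infty\frac{(a^\top R(\nu)f)^2}{\nu^2}\,d\nu$;

*(b)* $\displaystyle\int_\mu^\infty\|R'(\nu)f\|\,d\nu\le2\sqrt L$.

The lemma applies to every $\Sigma_t$, because $\operatorname{tr}\Sigma_t\le T^2$.

*Proof.* (a) We have $0\preceq R'(\nu)\preceq\Sigma/\nu^2$ and $\int_\mu^\infty R'(\nu)\,d\nu\preceq I$. For any unit vector $y$,
$$|y^\top R'(\nu)x|\le(y^\top R'(\nu)y)^{1/2}(x^\top\Sigma x)^{1/2}/\nu .$$
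Multiply by $|a^\top R(\nu)f|$ and integrate. The Cauchy–Schwarz inequality and $\int_\mu^\infty y^\top R'(\nu)y\,d\nu\le1$ give the claim.

(b) For every eigenvalue $\lambda$ of $\Sigma$, we have $\int_0^\infty\nu\lambda^2(\lambda+\nu)^{-4}d\nu\le1/6$. Hence
$$\int_1^{T^2}\|R'(\nu)f\|\,d\nu\le\Big(\int_1^{T^2}\frac{d\nu}\nu\Big)^{1/2}\Big(\int_0^\infty\nu\|R'(\nu)f\|^2d\nu\Big)^{1/2}\le\sqrt{L/3}.$$
The range $\nu>T^2$ contributes at most $\int_{T^2}^\infty T^2\nu^{-2}d\nu=1$. $\square$

**Lemma A.3.** *Let $h_t(x,y)=\frac\rho2(1+b_t\zeta_1(x)\zeta_1(y))$, where $|b_t|\le1/2$ and $\rho\sum_tb_t^2\le1/32$. Put $z_i=\zeta_1(U_i)$. Let $S_1,S_2$ be disjoint nonempty sets of nodes, with $b_t=0$ for $t\in S_1$. For every $\beta>0$ and every estimator $\hat M$,*
$$\mathbb E\|(\hat M-\beta zz^\top)_{S_1\times S_2}\|\ge\tfrac12\beta\sqrt{|S_1||S_2|}.$$

*Proof.* For $i\in S_1$, let $\hat z_i=(\beta|S_2|)^{-1}\sum_{j\in S_2}\hat M_{ij}z_j$. Applying the error matrix to $(z_j)_{j\in S_2}$ shows that its norm is at least
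$$\beta\sqrt{|S_2|/|S_1|}\ \sum_{i\in S_1}|\hat z_i-z_i|.$$

Condition on all signs except $z_i$. Since $b_i=0$, this sign affects only the edges $A_{it}$ with $t>i$, whose means are $\frac\rho2(1\pm b_t)$. The Kullback–Leibler divergence between Bernoulli laws with means $p$ and $q$ is at most $(p-q)^2/(q(1-q))$. So the laws $\mathbb Q_\pm$ of $G_T$ under $z_i=\pm1$ have divergence at most $16\rho\sum_tb_t^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Since $|\hat z_i-1|+|\hat z_i+1|\ge2$, the conditional expectation of $|\hat z_i-z_i|$ is at least $\int\min(d\mathbb Q_+,d\mathbb Q_-)\ge1/2$. Sum over $i\in S_1$. $\square$
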